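# A Golden-Ratio Threshold for Learning the Motivation of a Myopic Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for adaptive incentive design commonly assume that the incentives are sufficiently exciting to reveal an agent's initial motivational state. We ask whether such incentives exist. We study the goal-setting model of Mintz et al. (2017), in which motivation decays by a factor $\gamma$ each day and rises whenever a goal is met. The answer depends on the golden ratio $\phi$. If $\gamma\le\phi^{-1/2}\approx0.786$, then at every positive noise level, and under every policy, consistent estimation of the initial motivation fails for almost every agent. If $\gamma>\phi^{-1/2}$ and the noise is small, an explicit policy is sufficiently exciting for every agent, and maximum likelihood converges exponentially fast. The best error exponent in the small-noise limit is exactly $\frac13\log(\phi\gamma^2)$. The usual device of adding random noise to the incentives fails for every $\gamma<1$.

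## 1. Introduction

Adaptive incentive programs estimate an agent's hidden motivation and then choose incentives to suit the estimate. In the behavioral analytics framework of Mintz et al. (2017) the dynamics are deterministic, so the quantity to be estimated is the initial state. Their consistency and asymptotic optimality theorems rest on a *sufficient excitation* condition (their Assumption 7), under which every wrong initial state becomes infinitely less likely than the true one. They regard this condition as mild and suggest meeting it by randomly perturbing the incentives.

However, their agents forget. The influence of the initial motivation decays geometrically, while the measurement noise persists. We determine when any policy can satisfy the condition, and how fast the initial state can then be learned.

### 1.1. Application to Daily Step Goals

We consider the step-goal component of the weight loss model of Mintz et al. (2017) and Aswani et al. (2019). An individual has a baseline step count, a current motivation, and a self-efficacy gain that is added to the motivation after each success. Automated step goals based on this line of work have been tested in a randomized trial (Zhou et al. 2018).

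Self-efficacy acts as an amplifier. A goal placed between the abilities of two nearly identical individuals makes one succeed and the other fail, and the next day they behave very differently. Because this answer arrives one day late, $t$ days of goals distinguish about $\phi^t$ possibilities rather than $2^t$. To see an initial motivation that has shrunk by $\gamma^t$, the coordinator would seem to need both the baseline and the gain to precision $\gamma^t$. That requires distinguishing $\gamma^{-2t}$ possibilities, which suggests the condition $\phi\gamma^2>1$.

Neither direction follows from this count. A policy might learn only one combination of the two traits and keep steering the agent back to it. Conversely, a policy might collect enough information but spend it on the wrong directions.

### 1.2. Literature Review

Li et al. (2023) extend behavioral analytics, with consistency guarantees, to financial incentives. Pulick et al. (2026) prove identification and regret bounds for a related model whose motivational state is observed. We know of no work that decides whether exciting policies exist when that state is hidden.

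The count above resembles data-rate bounds for state estimation (Tatikonda and Mitter 2004, Liberzon and Mitra 2018), where an encoder sees the state and can be designed freely. Casini et al. (2023) study adaptive threshold sensors, obtaining exact conditions for bounded error in first-order linear systems and sufficient conditions in higher order. Yuceel et al. (2026) recover initial states from one-bit measurements by exploiting instability. In our setting the state is forgotten, and each measurement changes it.

We use three ideas from search theory. The Fibonacci rate for search with delayed answers is due to Ambainis et al. (2002). Downweighting hypotheses that contradict an answer is standard in search with errors (Berlekamp 1968, Pelc 2002). Tracking length, area and volume together follows Paes Leme and Schneider (2018), who used these quantities to design search algorithms. We use them to prove impossibility.

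### 1.3. Contributions

Let $\phi=(1+\sqrt5)/2$ and $\alpha^*=\frac13\log(\phi\gamma^2)$. First, we show that fixed goals and randomly perturbed goals fail for every $\gamma<1$. Second, we show that all policies fail when $\alpha^*\le0$, and that no policy attains an error exponent above $\alpha^*$ when $\alpha^*>0$ (Theorem 1). Third, we construct policies that attain every positive exponent below $\alpha^*$, for every agent, at a fixed positive noise level (Theorem 2).

### 1.4. Outline

Section 2 presents the model and the elementary obstructions. Section 3 proves the limits on estimation. Section 4 constructs and analyzes the exciting policy.

## 2. Predictive Modeling of an Agent with Self-Efficacy

On day $t\ge0$ the coordinator posts a goal $g_t\in\mathbb R$. The agent chooses a step count $u_t$ to maximize $-\frac12(u-b)^2-p_t(g_t-u)^+$. Call $c_t=b+p_t$ the agent's *reach*. Then

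$$
u_t=\min\{\max\{b,g_t\},c_t\},\qquad s_t=\mathbf 1(g_t\le c_t),\qquad p_{t+1}=\gamma p_t+\mu s_t. \tag{1}
$$

The coordinator observes only $y_t=u_t+\omega_t$. Up to units, these are the step equations of Mintz et al. (2017) with no clinical visits and with the coefficient of steps in the weight equation set to zero. Remark 1 treats visits.

**Assumption 1.** The factor $\gamma\in(0,1)$ is known. The unknown $\theta=(b,\mu,p_0)$ lies in a product $\Theta$ of three nondegenerate compact intervals, on which $p_0\ge0$ and $\mu\ge\mu_->0$.

**Assumption 2.** The $\omega_t$ are i.i.d. with density proportional to $\exp(-|\omega/\sigma|^q)$, where $\sigma>0$ and $q\in\{1,2\}$.

This covers Laplace and Gaussian noise. Without noise the model is observable in three days: a very high, a very low and a very high goal reveal $b+p_0$, $b$ and $b+\gamma^2p_0+\mu$.

A *policy* chooses $g_t$ from $y_0,\dots,y_{t-1}$ and an independent random seed. Let $P_\theta$ be the law of the seed and all observations, and let $L_T$ be the log-likelihood of the first $T$ observations.

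**Definition 1.** A policy is *sufficiently exciting at* $\theta$ if, for every $\theta'\ne\theta$, we have $L_T(\theta')-L_T(\theta)\to-\infty$ almost surely under $P_\theta$.

Assumption 7 of Mintz et al. implies this property. Our positive result gives the stronger version that is uniform in $\theta'$.

Write $\xi_t=(b,\mu,p_t)$ for the state, $\|\cdot\|$ for the maximum norm, and $A=2+1/(1-\gamma)$. For a binary word $w=w_0\cdots w_{k-1}$, put

$$
V(w)=\sum_{i<k}\gamma^{k-1-i}w_i,\qquad n_w=(1,V(w),\gamma^k).
$$

If the outcomes on days $t,\dots,t+k-1$ spell $w$, then $c_{t+k}=n_w\cdot\xi_t$. Note that $\|n_w\|_1\le A$. The letter $C$ denotes constants that may change from line to line. Let $\theta^h=\theta+(0,0,h)$.

**Proposition 1.** *For every policy, and all $h>0$ and $\theta$ with $\theta,\theta^h\in\Theta$,*

$$
\mathrm{TV}(P_\theta,P_{\theta^h})\le Ch+\sum_{t\ge0}P_\theta\big(|g_t-c_t|\le\gamma^th\big). \tag{2}
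$$

*Proof:* Use the same seed for both agents and couple each pair of observations maximally. While all earlier observations and outcomes agree, the goals agree and the reaches differ by $\gamma^th$. The outcomes on day $t$ can then differ only if $|g_t-c_t|\le\gamma^th$, and the observations differ with probability at most $C\gamma^th$. Sum over the first day of disagreement. ∎

Call a policy *blind* if $\int\mathrm{TV}(P_\theta,P_{\theta^h})\,d\theta\to0$ as $h\downarrow0$. The integral is over those $\theta\in\Theta$ with $\theta^h\in\Theta$.

**Proposition 2.** *A blind policy is sufficiently exciting only on a Lebesgue null set. Under it, any estimator of $p_0$ is consistent only on a null set.*

*Proof:* The set where $\mathrm{TV}(P_\theta,P_{\theta^h})=1$ has volume tending to zero. It contains every point of sufficient excitation with $\theta^h\in\Theta$. If an estimator is consistent on a set $G$, it also contains $\{\theta:\theta,\theta^h\in G\}$, whose volume tends to that of $G$. ∎

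**Corollary 1.** *For every $\gamma\in(0,1)$, a policy is blind if (i) each goal is perturbed by independent noise with a fixed bounded density, (ii) the goals do not depend on the observations, or (iii) $\sigma$ exceeds a constant depending on $\gamma$ and $\Theta$.*

*Proof:* In case (i), term $t$ of (2) is at most $C\gamma^th$. In case (ii), induction shows that $p_t$ is nondecreasing in $b$ for fixed goals. Hence the values of $b$ with $|g_t-c_t|\le\gamma^th$ have measure at most $2\gamma^th$.

For (iii), compare $P_\theta$ with the law under which the observations are pure noise. The likelihood ratio of $t$ observations has second moment at most $\chi^t$, where $\chi\to1$ as $\sigma\to\infty$ because $u_t$ is bounded. The bound from (ii) applies under the pure-noise law. By Cauchy–Schwarz, term $t$ of (2) therefore integrates to at most $C(\chi^t\gamma^th)^{1/2}$. This is summable once $\chi\gamma<1$. ∎

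Thus any positive result needs adaptive goals and a bound on the noise.

## 3. Limits on Estimating Model Parameters

In this section $\sigma>0$ and the policy are arbitrary. We reduce the policy to a procedure that cuts convex sets, and then bound the total size of the cuts.

### 3.1. Reduction to Delayed Search

Fix an integer $m$ with $8(m+1)\le\phi^{m/2}$, and let $0<\Delta\le\gamma^m\mu_-/(2A)$. Partition $\Theta$ into at most $C\Delta^{-3}$ boxes $Q$ with sides at most $\Delta$ and centers $\theta_Q$. For $\theta\in Q$, define a *surrogate experiment* in which the outcomes still follow (1), but the mean of $y_t$ is

$$
\min\{\max\{b_Q,g_t\},\,n_w\cdot\theta_Q\},\qquad w=s_0\cdots s_{t-1}.
$$

Each mean changes by at most $A\Delta$. Hence the law of the seed and the first $t$ observations changes by at most $Ct\Delta$ in total variation.

All means lie in a fixed bounded interval, so the observation densities share a component of some mass $\varepsilon_0\in(0,1)$. We may therefore declare each day *blank* independently with probability $\varepsilon_0$, and draw the observation on a blank day from this common component.

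Fix $Q$ and all randomness other than the blank pattern. The goals then have the following property.

> **(D)** The goal $g_t$ is determined by the blank pattern before day $t$ and by the outcomes strictly before the last nonblank day preceding $t$. In particular, it does not depend on $s_{t-1}$.

A *cell of depth* $t$ is a nonempty set consisting of all $\theta\in Q$ with given outcomes $s_0,\dots,s_{t-1}$. Cells are convex. The goal $g_t$, and any estimator based on $t$ observations, is constant on each cell of depth $t$. A *blank window* is an interval of days $[im,(i+1)m)$ that are all blank.

Below, expectations are over the blank pattern. Constants do not depend on $Q$, $\Delta$, the policy or the fixed randomness.

**Proposition 3.** *A cell has at most $\phi^{k+1}$ descendants after $k$ days, and at most $m+1$ descendants across a blank window.*

*Proof:* Suppose the outcomes of $\theta,\theta'\in Q$ first differ on a day when $\theta$ succeeds. On each of the next $m$ days, as long as the two receive the same goals, $\theta$ has the larger reach. Indeed, by induction its outcomes dominate those of $\theta'$, so the difference in reach is at least $\gamma^m\mu_--A\Delta>0$. A common goal therefore splits at most one of two cells related in this way.

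By (D), two children of the same cell receive the same next goal. The numbers of descendants thus satisfy $d_{k+1}\le d_k+d_{k-1}$, with $d_0=1$ and $d_1\le2$. During a blank window all descendants receive the same goals, so each day adds at most one cell. ∎

Let $N_t$ be the number of cells of depth $t$. If there are $R$ blank windows before day $t$, Proposition 3 gives $N_t\le\phi^{t+1}2^{-R}$. Hence

$$
\mathbb EN_t\le C(\lambda\phi)^t,\qquad \lambda=(1-\varepsilon_0^m/2)^{1/m}<1. \tag{3}
$$

### 3.2. Cuts That Ignore a Direction

We next bound how fast a policy can cut while learning nothing about one direction. Put $\Lambda=\max\{\sqrt\phi,1/\gamma\}$. In a tree of binary words, say that $w$ *branches* if both $w0$ and $w1$ belong to the tree.

**Proposition 4.** *If the vectors $n_w$ of the branching words do not span $\mathbb R^3$, then every node has at most $4\Lambda^k$ descendants $k$ levels below it.*

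*Proof:* Let $v\ne0$ be orthogonal to these vectors. If $v_2=0$, all branching words have the same length, and the claim follows.

Otherwise set $z(w)=V(w)+\gamma^{|w|}v_3/v_2$. Then $z(ws)=\gamma z(w)+s$, and $z$ equals $z^*=-v_1/v_2$ at every branching word. So if $w$ and a proper extension $we$ both branch, then

$$
z^*=V(e)/(1-\gamma^{|e|}).
$$

Suppose $w$, $we$ and $we'$ all branch, where $e$ starts with $1$ and $e'$ starts with $0$. We claim that

$$
\Lambda^{-|e|}+\Lambda^{-|e'|}\le1. \tag{4}
$$

Since $e$ contains a $1$ and $e'$ contains a $0$, we have $0<z^*<1/(1-\gamma)$. Neither word is constant, so both have length at least two. If one has length at least four, (4) follows from $\phi^{-1}+\phi^{-2}=1$. If both have length at least three, it follows from $2\phi^{-3/2}<1$.

In the remaining case we may complement all letters, if necessary, and assume $e=10$. Then $z^*=\gamma/(1-\gamma^2)$. The candidates $e'=01,001,010,011$ give respectively

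$$
\frac1{1-\gamma^2},\qquad\frac1{1-\gamma^3},\qquad\frac{\gamma}{1-\gamma^3},\qquad\frac{1+\gamma}{1-\gamma^3}.
$$

Only the second can equal $z^*$, and it does so exactly when $\gamma^2+\gamma^3=1$. Then (4) holds because $\Lambda^{-1}\le\gamma$.

Now induct on $k$. At a branching node whose two subtrees both branch again before level $k$, apply (4) to the first such words. At any other node the count is at most $1+4\Lambda^{k-1}\le4\Lambda^k$. ∎

### 3.3. Total Size of the Cells

Discard cells of volume zero, and represent each cell of depth $t$ by its image under $\theta\mapsto\xi_t$. The volumes of these images sum to at most $C\gamma^t$. The *shadow* of a cell is its projection along the $b$-axis. Let $X_t$, $Y_t$ and $Z_t$ be the sums, over cells of depth $t$, of the diameters, the surface areas and the shadow areas.

**Proposition 5.** *We have $\mathbb EZ_t\le C\rho^t$ and $\mathbb EY_t\le C\max\{1,\rho\}^t$, where $\rho<1$ if $\gamma\le\phi^{-1/2}$, and $\rho=e^{\alpha^*}$ otherwise.*

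*Proof:* Advancing $k$ days acts on each descendant by a map $(b,\mu,p)\mapsto(b,\mu,\gamma^kp+V(w)\mu)$. This map has norm at most $A$ and multiplies shadow areas by $\gamma^k$. In particular, $Z_{t+1}\le2Z_t$.

The boundaries of the cells consist of faces of $Q$ and earlier cuts, with each cut counted once from each side. When it is made, a cut lies in a plane $b+p=g$, so its area is at most $\sqrt2$ times the shadow area of the cell being cut. Therefore

$$
Y_t\le C\Big(1+\sum_{j<t}Z_j\Big). \tag{5}
$$

Let $K$ be a multiple of $m$ and $t$ a multiple of $K$. Let $R$ be the number of blank windows in $[t,t+K)$. By John's theorem, a convex body in $\mathbb R^3$ lies between an ellipsoid and its concentric threefold dilate. So a cell of depth $t$ lies in a rectangular box with axes $e_1,e_2,e_3$ and sides $a_1\ge a_2\ge a_3$ such that

$$
a_1\le C\,\mathrm{diam},\qquad a_1a_2\le C\,\mathrm{area},\qquad a_1a_2a_3\le C\,\mathrm{vol}.
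$$

It follows that $a_2\le C\sqrt{\mathrm{area}}$ and $a_1a_3\le C\sqrt{\mathrm{diam}\cdot\mathrm{vol}}$.

During the next $K$ days the cell is cut by fewer than $2^K$ planes, with unit normals $\hat n_w$ proportional to $n_w$, $|w|<K$. This family of normals is finite, so there is $\vartheta>0$, depending only on $K$ and $\gamma$, with two properties:

- For any unit vector $e$, the normals with $|\hat n_w\cdot e|<\vartheta$ do not span $\mathbb R^3$.
- The normals within angle $\vartheta$ of any line are all equal, and so belong to words of one length.

*Diameters.* Slice the cell perpendicular to $e_1$. The planes with $|\hat n_w\cdot e_1|\ge\vartheta$ meet a set of slices of total thickness at most $C_Ka_2$. Proposition 4 applies to the tree of outcomes of every other slice. Using Proposition 3 on the blank windows, such a slice meets at most

$$
4\Lambda^K\big(4(m+1)\Lambda^{-m}\big)^R\le4\Lambda^K2^{-R}
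$$

descendants. The diameter of a descendant exceeds its extent along $e_1$ by at most $2a_2$. Integrating over slices, summing over cells and applying Cauchy–Schwarz gives

$$
X_{t+K}\le C_1\Lambda^K2^{-R}X_t+C_K\sqrt{N_tY_t}, \tag{6}
$$

where $C_1$ does not depend on $K$.

*Shadows.* The planes whose normals make angle at least $\vartheta$ with the axis $e_3$ meet the box in total area at most $C_Ka_1a_3$. A line parallel to the $b$-axis that avoids these sections can be split on only one day, so it meets at most two descendants. Every other such line meets at most $2^K$. Hence

$$
Z_{t+K}\le2\gamma^KZ_t+C_K\sqrt{\gamma^tX_t}. \tag{7}
$$

*Solving the recurrences.* The variable $R$ is independent of $X_t$, and $\mathbb E2^{-R}=\lambda^K$. By Cauchy–Schwarz, (5)–(7) therefore hold for the expectations, with $\lambda^K$ in place of $2^{-R}$.

If $\gamma\le\phi^{-1/2}$, choose $x$ with $\max\{1,\sqrt\lambda/\gamma\}<x<1/\gamma$. Otherwise let $x=(\phi^2\gamma)^{1/3}$. In both cases $\rho=\sqrt{\gamma x}$ is as in the statement, and

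$$
\lambda\Lambda<x,\qquad \gamma<\rho\ne1,\qquad \lambda\phi\max\{1,\rho\}\le x^2.
$$

Fix $K$ so large that $C_1(\lambda\Lambda)^K\le x^K/2$ and $2\gamma^K\le\rho^K/2$.

Suppose $\mathbb EX_j\le Mx^j$ for all multiples $j\le t$ of $K$, where $M\ge1$. Then (7) gives $\mathbb EZ_j\le C\sqrt M\rho^j$ for all $j\le t$, and (5) gives $\mathbb EY_t\le C\sqrt M\max\{1,\rho\}^t$. By (3) and (6),

$$
\mathbb EX_{t+K}\le\tfrac12Mx^{t+K}+CM^{1/4}x^t.
$$

These constants do not depend on $M$ or $t$, so the induction closes for large $M$. ∎

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix any policy.*

*(a) If $\gamma\le\phi^{-1/2}$, then $\int\mathrm{TV}(P_\theta,P_{\theta^h})\,d\theta\le Ch^{1/4}$. In particular, the policy is blind.*

*(b) If $\gamma>\phi^{-1/2}$ and $\alpha>\alpha^*$, then for every estimator $\hat p_T$ and almost every $\theta$, almost surely $|\hat p_T-p_0|>e^{-\alpha T}$ for all large $T$.*

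*Proof:* (a) In a cell of depth $t$, the parameters with $|g_t-c_t|\le\gamma^th$ have volume at most $2h$ times the shadow area, since $\theta\mapsto\xi_t$ has determinant $\gamma^t$. Summing over the boxes $Q$ and returning from the surrogate experiment gives

$$
\int P_\theta\big(|g_t-c_t|\le\gamma^th\big)\,d\theta\le Ct\Delta+C\Delta^{-3}h\rho^t.
$$

For small $h$, take $\Delta=(h\rho^t)^{1/4}$ and sum over $t$ in (2).

(b) In a cell of depth $T$, the parameters with $|\hat p_T-p_0|\le r$ have volume at most $2r$ times the area of the cell's projection onto the $(b,\mu)$-plane. That area is at most the surface area. Hence

$$
\int P_\theta\big(|\hat p_T-p_0|\le r\big)\,d\theta\le CT\Delta+C\Delta^{-3}re^{\alpha^*T}.
$$

With $r=e^{-\alpha T}$ and $\Delta=e^{-(\alpha-\alpha^*)T/4}$, the right side is summable in $T$. Apply the Borel–Cantelli lemma. ∎

The blank days are what settle the boundary case $\gamma=\phi^{-1/2}$. They also settle the exceptional case $\gamma^2+\gamma^3=1$, where (4) can be an equality.

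**Remark 1.** Theorem 1 still holds if the coordinator may schedule unlimited clinical visits, each adding a known amount to the next day's motivation. Visits add to $c_t$ a bounded term determined by the seed and past observations. The goal minus this term still satisfies (D), and it defines the cuts.

## 4. Designing Sufficiently Exciting Incentives

Now suppose $\gamma>\phi^{-1/2}$. We first describe the policy, and then show that it separates the true parameter from all others.

### 4.1. Fibonacci Goal Algorithm (FGA)

The algorithm works in blocks of $K\ge4$ days. Call the words $1$ and $00$ *tokens*. Let $\mathcal W$ consist of the words $1v0$ of length $K$ in which $v$ is a prefix of a string of tokens. The Fibonacci recursion shows that there are at most $\phi^k$ token strings of length $k$, and between $\phi^k$ and $\phi^{k+1}$ prefixes of length $k$. In particular, $F=|\mathcal W|\ge\phi^{K-2}$.

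Fix a grid of $H$ points in the range of $b$, such that every baseline is within $\mu_-/8$ of the grid. For a grid point $\beta$, let $\Theta_\beta=\{\theta\in\Theta:|b-\beta|\le\mu_-/4\}$. Fix a *low goal* below every baseline and a *high goal* above every possible reach.

The algorithm maintains a measure $\nu$ on $\Theta$, initially Lebesgue measure. Given $\nu$, $\beta$ and the goals of earlier blocks, we assign a goal $g(w)$ to each proper prefix $w$ of a word in $\mathcal W$. Let $\Theta(w)$ be the set of points of $\Theta_\beta$ whose outcomes in the block begin with $w$ when the goals along $w$ are posted. The rules are as follows.

- The first goal of the block is low, and the last is high.
- If $w$ consists of whole tokens and $1\le|w|\le K-2$, call $w$ a *probe*. Choose $g(w)$ so that the masses of $\Theta(w1)$ and $\Theta(w0)$ are proportional to the numbers of words in $\mathcal W$ extending $w1$ and $w0$.
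- After a probe, set $g(w0)=g(w1)$.

The required quantiles exist because the reach is piecewise affine with coefficient one on $b$, and so has no atoms under $\nu$. For a probe $w$, put

$$
\tau(w)=\gamma g(w)+(1-\gamma)\beta+\mu_-/2.
$$

> **Algorithm 1: One block of FGA**
>
> 1. Post the low goal. Let $\beta$ be the grid point nearest to the observation.
> 2. Set $w=1$ and post $g(w)$.
> 3. While $w$ is a probe, post $g(w1)$ on the next day. If that day's observation is at least $\tau(w)$, replace $w$ by $w1$. Otherwise replace $w$ by $w00$ and, unless the block has ended, post the goal of this new word.
> 4. If $|w|=K-1$, append $0$. Report $(\beta,w)$, and divide $\nu$ by $F$ outside $\Theta(w)$.

A parameter *dissents* from a block if it lies outside the reported set $\Theta(w)$. Write $u_t(\theta)$ for the step count that $\theta$ would produce under the posted goals.

**Proposition 6.** *Each block multiplies the total mass of $\nu$ by at most $2/F$. If $\theta$ dissents from a block, then $|y_t-u_t(\theta)|\ge\mu_-/16$ on some day of that block.*

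*Proof:* We have $c_{t+1}=\gamma c_t+(1-\gamma)b+\mu s_t$. So on the day after a probe $w$, the reach is at least $\tau(w)+\mu_-/4$ on $\Theta(w1)$, and less than $\tau(w)-\mu_-/4$ on $\Theta(w0)$. Some point of $\Theta(w1)$ fails the goal $g(w1)$, so $g(w1)\ge\tau(w)+\mu_-/4$. Hence $\Theta(w00)=\Theta(w0)$. The sets $\Theta(w)$, $w\in\mathcal W$, therefore partition $\Theta_\beta$ into $F$ parts of equal mass. This proves the first claim.

Now suppose all residuals of $\theta$ in the block are below $\mu_-/16$. On the first day $u_t=b$, which gives $\theta\in\Theta_\beta$. On later days $\min\{g_t,c_t\}\le u_t\le c_t$. The bounds above then show, by induction, that each comparison with $\tau(w)$ returns the outcome of $\theta$ at the probe. ∎

A *transcript* is a list of $n$ reports. It determines all the goals of those blocks. If $F^\eta\le2$, Proposition 6 shows that every transcript satisfies

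$$
\mathrm{vol}\{\theta:\theta\text{ dissents at most }\eta n\text{ times}\}\le\mathrm{vol}(\Theta)\,(4/F)^n. \tag{8}
$$

### 4.2. Diversity of the Measured Directions

To pass from small volume to small diameter, we show that a typical block measures many directions. For $w\in\mathcal W$, let $W_j=V(w_0\cdots w_{j-1})$. Given $\varepsilon,\iota>0$, call $w$ *regular* if every interval of length $\iota$ contains $W_j$ for at most $\varepsilon K$ indices $j<K$.

**Proposition 7.** *For all $\varepsilon,\delta>0$ there is $\iota\in(0,1)$ such that, for all large $K$, at most $\delta F$ words are irregular.*

*Proof:* Let $M_\ell$ be the largest number of token strings of length $\ell$ that share a value of $V$. Choose $k$ with $\gamma^k<1/2$. A string ending in $k$ tokens $1$ has a larger value than any string ending in $k$ tokens $00$. Group the strings of a given value by their last $k$ tokens $e$. At least one of those two groups is empty, and $\sum_e\phi^{-|e|}=1$. So for $\ell\ge2k$,

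$$
M_\ell\phi^{-\ell}\le(1-\phi^{-2k})\max_{k\le i\le2k}M_{\ell-i}\phi^{-(\ell-i)}.
$$

Thus $M_\ell\phi^{-\ell}\to0$.

Fix $\ell$, and take $2\iota/\gamma$ smaller than every gap between distinct values of $V$ on words of length at most $\ell+1$. Let $j+\ell+3\le j'<K$. Each $w\in\mathcal W$ contains a string $v$ of whole tokens, of length $\ell$ or $\ell+1$, that starts after position $j$ and ends at position $j'-1$ or $j'$.

There are four choices for the location of $v$, and at most $\phi^{K-|v|}$ choices for the other letters. Given these, the condition $|W_j-W_{j'}|\le\iota$ determines $V(v)$. For uniformly random $w$, that condition therefore has probability at most some $\pi_\ell$, where $\pi_\ell\to0$ as $\ell\to\infty$.

An irregular word has more than $\varepsilon^2K^2$ ordered pairs with $|W_j-W_{j'}|\le\iota$. The expected number of such pairs is at most $(2\ell+5)K+\pi_\ell K^2$. Apply Markov's inequality, taking first $\ell$ and then $K$ large. ∎

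The next result says that few long regular cells pass near any one point. Let $\mathrm{Ent}$ denote binary entropy in nats.

**Proposition 8.** *Fix $\varepsilon\in(0,1/4)$ and $\iota\in(0,1)$. For each large $K$ there is $M$ with the following property. For any block goals $g(\cdot)$, any $\zeta\in\mathbb R^3$ and any $r>0$, at most $CKe^{K\,\mathrm{Ent}(2\varepsilon)}$ regular words are the common outcome word of two starting states $\xi,\xi'$ with*

$$
\|\xi-\zeta\|\le r,\qquad\|\xi'-\xi\|\ge Mr.
$$

*The constant $C$ depends only on $\gamma$ and $\iota$.*

*Proof:* Take such a word $w$. Let $v=(\xi'-\xi)/\|\xi'-\xi\|$ and $v_*=\max\{|v_1|,|v_2|\}$. Let $n_j=(1,W_j,\gamma^j)$ and $D_j=n_j\cdot v$. We first give a short description of most signs of $D_j$.

Let $j_0$ be the first $j<K$ with $|v_3|\gamma^j\le2Av_*$, or $K$ if there is none. For $j<j_0$ we have $|v_3|=1$, the sign of $D_j$ is that of $v_3$, and $|D_j|\ge\gamma^K/2$.

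Suppose $j_0<K$, so that $v_*\ge\gamma^K/(2A)$. Put $\iota'=\iota/(4A)$. If the set of $W\in[0,A]$ with $|v_1+v_2W|\le\iota'v_*$ is nonempty, then $|v_2|\ge v_*/(2A)$. This set therefore lies in an interval of length $\iota$. Also, $|v_3|\gamma^j\le\iota'v_*/2$ once $j-j_0$ exceeds a constant depending on $\gamma$ and $\iota$.

Round $(v_1,v_2)/v_*$ to a point $(\bar v_1,\bar v_2)$ of a grid of mesh $\iota'/(2A)$. By regularity, for all but $2\varepsilon K$ indices $j\ge j_0$, the sign of $D_j$ is that of $\bar v_1+\bar v_2W_j$, and $|D_j|\ge\iota'v_*/2$.

Thus one of at most $CK$ rules predicts the sign of $D_j$ from the first $j$ letters. Outside $2\varepsilon K$ indices the prediction is correct and $|D_j|\ge\vartheta:=\iota'\gamma^K/(4A)$. Choose $M>2A/\vartheta$.

Now guess the letters of $w$ in order. Earlier letters determine the goal $g$ on day $j$. If $|n_j\cdot\zeta-g|>Ar$, then $\zeta$ gives the correct outcome. Otherwise $|n_j\cdot\xi-g|\le2Ar$, and we guess success exactly when the predicted sign is positive. At a nonexceptional index this is the outcome of $\xi'$, and so it equals $w_j$.

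The word is determined by the rule and the set of at most $2\varepsilon K$ wrong guesses. There are at most $e^{K\,\mathrm{Ent}(2\varepsilon)}$ such sets. ∎

### 4.3. Asymptotic Optimality of FGA

**Proposition 9.** *Let $0<\alpha<\alpha^*$. There are $K$, $\eta>0$ and a null set $\mathcal N\subset\Theta$ such that the following holds for every $\theta\notin\mathcal N$ and all large $n$. If $\theta$ dissents at most $\eta n$ times from a transcript of $n$ blocks, then every $\theta'$ with $\|\theta'-\theta\|\ge e^{-\alpha Kn}$ dissents more than $\eta n$ times.*

*Proof:* Although the dynamics are discontinuous, they have a Lipschitz inverse:

$$
p_t=\operatorname{median}\{p_{t+1}/\gamma,\;g_t-b,\;(p_{t+1}-\mu)/\gamma\}.
$$

Iterating shows that any two parameters given the same goals satisfy

$$
\|\xi_t-\xi_t'\|\ge\gamma^t\|\theta-\theta'\|/A. \tag{9}
$$

Choose $\varepsilon\in(0,1/4)$ with $3\varepsilon\log4+\mathrm{Ent}(2\varepsilon)<\alpha^*-\alpha$. Choose $\delta$ with $\delta^\varepsilon\le1/(16H)$, and take $\iota$ from Proposition 7. Let $K$ be large, and then choose $\eta\in(0,\varepsilon]$ with $F^\eta\le2$. Put $T=Kn$ and $r=e^{-\alpha T}$. We exclude two kinds of transcripts.

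The first kind has more than $\varepsilon n$ irregular words. There are at most $(2H\delta^\varepsilon F)^n$ of these. By (8), the parameters that dissent at most $\eta n$ times from one of them have total volume at most $C2^{-n}$.

The second kind has at most $\varepsilon n$ irregular words, and admits $\theta,\theta'$ at distance at least $r$ that each dissent at most $\eta n$ times. We count these transcripts by encoding them. Call a block *bad* if its word is irregular or either parameter dissents from it. There are at most $3\varepsilon n$ bad blocks. Let $\kappa=1/(A^2M)$, with $M$ from Proposition 8, and record:

- a rounding of $\theta$, with error at most $\kappa r\gamma^T$ in $b$ and $\mu$, and at most $\kappa r$ in $p_0$;
- the grid point of each block, and whether the block is bad;
- for each bad block, the reported word and the outcomes of $\theta$.

Suppose the transcript and the outcomes of $\theta$ have been decoded up to the start $t$ of a good block. The rounding then gives a point $\zeta$ with $\|\zeta-\xi_t\|\le A\kappa r\gamma^t$. By (9), $\|\xi_t'-\xi_t\|\ge M\cdot A\kappa r\gamma^t$. In a good block the reported word is the outcome word of both parameters, so Proposition 8 leaves at most $CKe^{K\,\mathrm{Ent}(2\varepsilon)}$ possibilities for it.

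The number of transcripts of the second kind is therefore at most

$$
C_K\,\gamma^{-2T}r^{-3}\,(2H)^n\,4^{3\varepsilon T}\big(CKe^{K\,\mathrm{Ent}(2\varepsilon)}\big)^n.
$$

Multiplying by (8) bounds the corresponding volume by

$$
C_K\exp\Big\{T\Big[-3(\alpha^*-\alpha)+3\varepsilon\log4+\mathrm{Ent}(2\varepsilon)+O\Big(\frac{\log K}{K}\Big)\Big]\Big\}.
$$

For large $K$ this is summable in $n$. By the Borel–Cantelli lemma, the parameters that dissent at most $\eta n$ times from some excluded transcript for infinitely many $n$ form a null set. Take this set as $\mathcal N$. ∎

The set $\mathcal N$ does not depend on the noise. This lets us remove it by a random change of units.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\gamma>\phi^{-1/2}$ and $0<\alpha<\alpha^*$. There are a policy and constants $\sigma_0,c>0$ such that, for every $\sigma\le\sigma_0$ and every $\theta\in\Theta$, almost surely*

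$$
\sup_{\|\theta'-\theta\|\ge e^{-\alpha T}}\big[L_T(\theta')-L_T(\theta)\big]\le-cT\qquad\text{for all large }T.
$$

*Proof:* Apply Proposition 9 with an exponent in $(\alpha,\alpha^*)$, and first suppose $\theta\notin\mathcal N$. Run FGA. Put $d=(\mu_-/16)^q$ and $n=\lfloor T/K\rfloor$. Choose $\sigma_0$ so that $K\,\mathbb E|\omega_0|^q\le\eta d/3$ whenever $\sigma\le\sigma_0$. By the strong law of large numbers, eventually

$$
\sum_{t<T}|y_t-u_t(\theta)|^q\le\eta dn/2.
$$

By Proposition 6, $\theta$ then dissents at most $\eta n$ times. Every $\theta'$ in the supremum therefore dissents more than $\eta n$ times, so its residual sum exceeds $\eta dn$. This gives $L_T(\theta')-L_T(\theta)\le-\eta dn/(2\sigma^q)$.

To cover every $\theta$, draw $(a,a',\kappa)$ uniformly from $[0,1]^2\times[1,2]$ and set

$$
\tilde\theta=(b+a,\;\mu,\;p_0+a')/\kappa.
$$

For fixed $\theta$, this vector has a density. It lies in a fixed box $\tilde\Theta$ satisfying Assumption 1, and so almost surely avoids the null set of that box. Run FGA for $\tilde\Theta$. When it calls for a goal $\tilde g_t$, post $\kappa\tilde g_t-a-\gamma^ta'$. By induction $c_t=\kappa\tilde c_t-a-\gamma^ta'$, so $\theta$ and $\tilde\theta$ have the same outcomes.

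Give the algorithm the observation $(y_t+a)/\kappa$ on the first day of each block, and $(y_t+a+\gamma^ta')/\kappa$ on other days. The residual bound in Proposition 6 used only that $u_t=b$ on first days and that $\min\{g_t,c_t\}\le u_t\le c_t$ on other days. Both facts survive this transformation, for every parameter in $\Theta$. Residuals do not grow, and distances change by a factor of at most two. The preceding argument now applies with the constants of $\tilde\Theta$. ∎

**Corollary 2.** *There exist a positive noise level and a policy that is sufficiently exciting for every agent if and only if $\gamma>\phi^{-1/2}$. In that case, the supremum of the attainable error exponents for $p_0$, over policies, estimators and positive noise levels, is $\frac13\log(\phi\gamma^2)$.*

*Proof:* Necessity and the upper bound follow from Theorem 1 and Proposition 2. Under the policy of Theorem 2, any estimate whose log-likelihood is within a constant of the supremum eventually has error below $e^{-\alpha T}$. ∎

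The last step covers both the maximum likelihood and the maximum *a posteriori* estimators of Mintz et al. (2017), for any prior density bounded away from zero and infinity.

## 5. Conclusion

For an agent with self-efficacy, sufficient excitation is a real restriction. Below the threshold $\gamma=\phi^{-1/2}$, and at it, no policy provides it for more than a null set of agents, although the noiseless model is observable in three days. Above the threshold, carefully placed goals provide it when the noise is small, while a fixed random perturbation of the goals does not. These results leave the conditional theorems of Mintz et al. uncontradicted, and determine when their excitation hypothesis can hold in the step-goal model.

Our results concern estimation. FGA deliberately causes missed goals, and good treatment may be possible without recovering $p_0$. We have not computed the largest tolerable noise level, which is positive above the threshold and finite by Corollary 1. Nor have we determined the threshold when steps are coupled to body weight.
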